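# The price of a confident classification in GLM mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional classification likelihood rewards a mixture for fitting the data and for assigning them to classes with confidence. We ask how far these two goals can be from compatible when the number of classes is free. The *price* of a distribution is the infimum, over finite mixtures, of the Kullback–Leibler divergence plus the mean posterior entropy. We show that a mixture of $k$ components from any family has price at most $2\sqrt{\ln k}+1$. This order is optimal: Poisson and linear regression mixtures with one covariate can cost $(1-o(1))\sqrt{2\ln k}$, whereas they cost less than 3 without the covariate. For a $d$-dimensional normal response with a common dispersion, the worst price is equivalent to $\frac32(d/2)^{1/3}$. For an asymptotically worst density, one third of it is paid in fit and two thirds in entropy.

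*Keywords:* Conditional classification likelihood, GLM, ICL, Entropy.

## 1. Introduction

A mixture may describe a population very well and still be of little use for clustering, because its components overlap. The ICL criterion of Biernacki, Celeux, and Govaert (2000) addresses this by charging each model for the uncertainty of its labels. Baudry (2015) moved this charge into the contrast, which led to the conditional classification likelihood $L_{cc}$, to its maximizer $ML_{cc}E$, and to the associated criterion $ICL^*$. Lopez and Milhaud (2014) extended the theory to mixtures of generalized linear models (GLM), for which they derived deviation bounds and consistency results.

These works show that the procedure converges to the best compromise between fit and confidence. They do not say *how good the best compromise is*. If the data come from a mixture of $k$ components, the true parameter fits perfectly, but its mean entropy may be close to $\ln k$. One may hope that moving, merging or adding components always removes the entropy at a bounded cost in fit. To our knowledge this question has not been studied, and no general bound better than $\ln k$ is available.

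The closest results concern hard assignments, where each observation is scored by its best component (Celeux and Govaert (1992), Tabor and Spurek (2014), Dumont (2022)). This is a quantization problem, and its cost is known to be very small. The functional representation lemma of Li and El Gamal (2018) bounds it by $\ln\ln k+O(1)$. For normal components in dimension $d$, the random quantizers of Zador (1982) give $\frac12\ln d+O(1)$. The hard contrast is larger than $\ln L_{cc}$, so neither bound carries over, and we shall see that both fail for $L_{cc}$. In another direction, Hayashida and Sugasawa (2026) compare fit and label information in two-component logistic mixtures.

We determine the worst-case cost in terms of both the order and the dimension. Section 2 defines the price and bounds it by $2\sqrt{\ln k}+1$. Section 3 shows that two GLM families attain this bound up to a factor $\sqrt2$, and that the covariate is responsible. Section 4 establishes the law $\frac32(d/2)^{1/3}$, with its exact constant, and deduces a limit on the misspecification that $ICL^*$ tolerates. Quoted results and technical lemmas are in the appendices.

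## 2. The price of the conditional classification likelihood

### 2.1. Mixtures and contrast

A mixture $\psi$ consists of finitely many weights $\pi_i$ and densities $f_i$ from a given family. Write
$$a_i(y)=\pi_if_i(y),\qquad f(y;\psi)=\sum_i a_i(y),\qquad \tau_i(y)=\frac{a_i(y)}{f(y;\psi)},$$
and $Ent(\psi;y)=-\sum_i\tau_i(y)\ln\tau_i(y)$. In a GLM, $Y=(Z,X)$, all densities are those of the response $Z$ given the covariate $X$, and the weights do not depend on $X$. The contrast is
$$\ln L_{cc}(\psi;y)=\ln f(y;\psi)-Ent(\psi;y)=\ell(a(y)),\qquad \ell(a)=\frac{\sum_i a_i\ln a_i}{\sum_i a_i}.$$
The function $\ell$ is defined for every nonzero nonnegative sequence with $\sum_i\sqrt{a_i}<\infty$. It satisfies $\ell(ca)=\ell(a)+\ln c$ and
$$2\ln\sum_i a_i-2\ln\sum_i\sqrt{a_i}\ \le\ \ell(a)\ \le\ \ln\max_i a_i. \tag{1}$$
The left inequality is Jensen's inequality $-\sum_i\tau_i\ln\tau_i\le2\ln\sum_i\sqrt{\tau_i}$.

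Let $f^0$ be the true density. The lack of fit and the mean entropy of $\psi$ are
$$K(\psi)=\mathbb E\Big[\ln\frac{f^0(Y)}{f(Y;\psi)}\Big],\qquad H(\psi)=\mathbb E[Ent(\psi;Y)].$$
Maximizing $\mathbb E[\ln L_{cc}]$ amounts to minimizing $\Delta(\psi)=K(\psi)+H(\psi)$. We call
$$\Delta^*(f^0)=\inf_\psi\Delta(\psi)$$
the **price** of $f^0$, the infimum being over mixtures of all finite orders.

Lopez and Milhaud (2014) work with a finite collection of compact models. A lower bound on $\Delta^*$ applies to the limit of their procedure for every such collection. An upper bound applies, up to an arbitrarily small error, once the collection is large enough.

Below, $\mathrm{KL}$ is the Kullback–Leibler divergence and $h$ the differential entropy. The constants in $O(\cdot)$ are absolute.

### 2.2. A square-root bound for all families

**Theorem 1.** *Let $\psi$ be a mixture of $k$ components from any family, and let $Y$ have any law under which $\ln f(Y;\psi)$ is integrable. There is a mixture $\psi'$, with the same components and positive weights, such that*
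$$\mathbb E[\ln L_{cc}(\psi';Y)]\ \ge\ \mathbb E[\ln f(Y;\psi)]-2\sqrt{\ln k}-1 .$$
*In particular, a mixture of $k$ components has price at most $2\sqrt{\ln k}+1$.*

*Proof.* We may assume $k\ge2$. Let $r=(\ln k)^{-1/2}$ and $\alpha=1/(1+r)$. We draw the new weights at random, using independent positive stable variables $\xi_1,\dots,\xi_k$ with $\mathbb E[e^{-s\xi_i}]=e^{-s^\alpha}$. Recall that $\mathbb E|\ln\xi_1|<\infty$.

**Step 1: effect of the multipliers.** Let $b\in[0,\infty)^k$ be nonzero, and put $\|b\|_\alpha=(\sum_i b_i^\alpha)^{1/\alpha}$. Cut $[0,1]$ into intervals of lengths $b_i^\alpha/\|b\|_\alpha^\alpha$. The increments of an $\alpha$-stable subordinator over these intervals have the law of $(b_i\xi_i/\|b\|_\alpha)_i$. Hence
$$\mathbb E\Big[\ln\sum_i b_i\xi_i\Big]=\ln\|b\|_\alpha+\mathbb E[\ln\xi_1].$$
Moreover, the probability vector proportional to $(b_i\xi_i)$ is obtained by grouping the normalized jumps of the subordinator. Grouping does not increase entropy. By Proposition A1, the mean entropy of this vector is at most $1/(1-\alpha)=1+1/r$, whatever $b$ is.

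**Step 2: the new weights.** Set $\pi_i'=\pi_i\xi_i/\sum_l\pi_l\xi_l$. Applying Step 1 to $b=a(y)$ and to $b=\pi$ gives
$$\mathbb E_\xi[\ln L_{cc}(\psi';y)]\ \ge\ \ln\|a(y)\|_\alpha-\ln\|\pi\|_\alpha-1-\frac1r .$$
We have $\|a(y)\|_\alpha\ge f(y;\psi)$ and $\|\pi\|_\alpha\le k^r$. The right-hand side is therefore at least $\ln f(y;\psi)-2\sqrt{\ln k}-1$.

Since $|\ln L_{cc}(\psi';y)-\ln f(y;\psi)|\le2\max_i|\ln\xi_i|+\ln k$, Fubini's theorem applies. Some realization of $\xi$ thus satisfies the claim. □

Taking the empirical law for $Y$ gives a guarantee that needs no assumption on the data.

**Corollary 1.** *Consider a model with $k$ components and unrestricted weights. For every sample $\mathbf Y$ of size $n$ on which both estimators exist,*
$$\frac{\ln L(\hat\psi^{MLE})-\ln L(\hat\psi^{ML_{cc}E})}{n}+\frac{Ent(\hat\psi^{ML_{cc}E};\mathbf Y)}{n}\ \le\ 2\sqrt{\ln k}+1,$$
*where $L$ is the likelihood and the entropy is summed over the sample.*

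**Remark 1:** random reweighting is also the device of Li and El Gamal (2018), who divide by exponential variables in order to control the largest $a_i$. Here all the posterior probabilities matter. The invariance used in Step 1 is the one behind the random energy model of Ruelle (1987).

## 3. Application to two members of the GLM family

We consider two regression models with one covariate and no intercept:

- **(P)** $Z\mid X\sim\mathcal P(\beta X)$ with $\beta>0$. This is the usual model for a claim count with exposure $X$.
- **(N)** $Z\mid X\sim\mathcal N(\beta X,1)$ with $\beta\in\mathbb R$.

### 3.1. A constant covariate

**Proposition 1.** *If $X=1$, every finite mixture from (P) or (N) has price less than 3.*

*Proof.* In (N), round each mean to the nearest integer $i$. In (P), replace each mean $m$ by $m'=i^2/4$, where $i=\lceil2\sqrt m\rceil$. Merge equal components and call the result $\psi$.

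The inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ gives
$$\mathrm{KL}(\mathcal P(m)\|\mathcal P(m'))\le2(\sqrt{m'}-\sqrt m)^2\le1/2.$$
In (N) the corresponding bound is $1/8$. By convexity, $K(\psi)\le1/2$.

In both families, $\int\sqrt{f_if_l}=e^{-(i-l)^2/8}$. By (1) and Jensen's inequality,
$$\Delta(\psi)\le2K(\psi)+\ln\sum_{i,l}\sqrt{\pi_i\pi_l}\,e^{-(i-l)^2/8}\le1+\ln(1+\sqrt{8\pi})<3.\qquad\square$$

### 3.2. A varying covariate

When $X$ varies, observations with a large $X$ require many classes, which observations with a small $X$ cannot tell apart. The next result shows that no mixture escapes this conflict.

Let $J=\lfloor\ln k\rfloor$. For $1\le j\le J$, put
$$t_j=e^{2j},\qquad \omega_j=\frac{\sqrt{J-j+1}-\sqrt{J-j}}{\sqrt J}.$$
With probability $\omega_j$, let $X=t_j$ in (P) and $X=\sqrt{t_j}$ in (N).

**Theorem 2.** *For this design, let $f^0$ be the mixture with equal weights on the $k$ slopes $1+1/k,\,1+2/k,\dots,2$. In both (P) and (N), as $k\to\infty$,*
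$$\Delta^*(f^0)\ \ge\ \sqrt{2\ln k}-4\ln\ln k-O(1).$$

*Proof.* Fix a mixture $\psi$ of any order, with slopes $\beta_i$. Let $K_j\ge0$ and $H_j\ge0$ be its lack of fit and mean entropy at the $j$th design point, so that $\Delta(\psi)=\sum_j\omega_j(K_j+H_j)$. The first three steps show that $H_j$ is large unless $K_l$ grows quickly for $l>j$. The fourth sums these constraints.

**Step 1: coupling the design points.** Let $N(t)$ be a Poisson process with rate $\beta$ in (P), and a Brownian motion with drift $\beta$ in (N). Observing $Z$ at the $j$th design point is equivalent to observing $N_j=N(t_j)$.

Fix $j<l$, and let $P$ be the true law of $(N_j,N_l)$. Define a second law $P'$ as follows. Draw $N_j$ from its true law, draw a label $I$ with probabilities $\tau_i(N_j)$, and draw the increment $N_l-N_j$ with parameter $\beta_I$.

The law of $N_j$ given $N_l$ does not depend on $\beta$. The divergence between the true and fitted laws of the pair is therefore $K_l$. The chain rule gives
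$$\mathrm{KL}(P\|P')=K_l-K_j\ge0. \tag{2}$$

**Step 2: a short list cannot locate the true slope.** Let $\mathrm{pr}$ be the projection onto $[1,2]$, and set
$$\hat\beta=\mathrm{pr}\Big(\frac{N_l-N_j}{t_l-t_j}\Big),\qquad\delta=Je^{-l}.$$
Under any parameter $\beta$,
$$\mathbb E[(\hat\beta-\mathrm{pr}\,\beta)^2]\le\frac2{t_l-t_j}\le3e^{-2l}.$$
This is a variance bound, except in (P) with $\beta>2$, where it follows from the case $\beta=2$ by stochastic monotonicity. Thus $|\hat\beta-\mathrm{pr}\,\beta|>\delta$ has probability at most $3J^{-2}$.

Put $s=l-j-3\ln J$. The list $\mathcal L=\{i:\tau_i(N_j)\ge e^{-s}\}$ has at most $e^s$ elements. Consider the event
$$A=\{|\hat\beta-\mathrm{pr}\,\beta_i|>\delta\ \text{ for all }i\in\mathcal L\}.$$
Let $S=-\ln\tau_I(N_j)$ in the construction of $P'$. Its law does not depend on $l$, and its mean is $H_j$. Since $I\notin\mathcal L$ means $S>s$,
$$P'(A)\le\mathbb P(S>s)+3J^{-2}. \tag{3}$$

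Under $P$, the failure of $A$ implies that either $|\hat\beta-\beta|>\delta$, or the true slope lies within $2\delta$ of some $\mathrm{pr}\,\beta_i$ with $i\in\mathcal L$. The second condition confines the true slope to a set that is determined by $N_j$ and contains at most $e^s(4\delta k+1)\le5e^s\delta k$ grid points.

Let $p_\beta$ be the density of $N_j$ under $\beta$. Then
$$\int\sup_{1\le\beta\le2}p_\beta\ \le\ 2+\frac{t_j+1}{\sqrt{2\pi t_j}}\ \le\ 3e^j.$$
Indeed, the supremum is $p_1$ below $t_j$, is $p_2$ above $2t_j$, and is at most $(2\pi t_j)^{-1/2}$ in between. Each true slope has weight $1/k$, so
$$P(A^c)\le3J^{-2}+15e^s\delta e^j=18J^{-2}.$$

**Step 3: lower bound on the entropy.** Let $p=P(A)$, and let $h_2$ be the binary entropy. By (2) and data processing, $K_l-K_j\ge-p\ln P'(A)-h_2(p)$. Therefore
$$e^{K_j-K_l}e^{-h_2(p)}\le P'(A)^p\le P'(A)+1-p.$$
Here $e^{K_j-K_l}\le1$ and $h_2(p)=O(J^{-2}\ln J)$. Together with (3), this yields, for large $J$,
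$$\mathbb P(S+3\ln J>l-j)\ \ge\ e^{K_j-K_l}-1/J .$$
Summing over $l=j+1,\dots,J$, we obtain
$$M_j:=\sum_{l=j}^Je^{K_j-K_l}\ \le\ H_j+3\ln J+2. \tag{4}$$

**Step 4: summation over the design.** Let $R_j=\sum_{l\ge j}e^{-K_l}$. Then $R_1\le J$, $e^{-K_j}\le R_j$, and $R_{j+1}/R_j=1-1/M_j\le e^{-1/M_j}$. Hence
$$K_j\ge-\ln J+\sum_{l<j}\frac1{M_l}.$$
Put $\bar\omega_j=\sum_{l>j}\omega_l=\sqrt{(J-j)/J}$. Using (4),
$$\Delta(\psi)+4\ln J+2\ \ge\ \sum_j\Big(\omega_jM_j+\frac{\bar\omega_j}{M_j}\Big)\ \ge\ 2\sum_j\sqrt{\omega_j\bar\omega_j}.$$
The last quantity equals
$$\frac2{\sqrt J}\sum_{m=0}^{J-1}\Big(\frac{\sqrt m}{\sqrt m+\sqrt{m+1}}\Big)^{1/2}=\sqrt{2J}-O\Big(\frac{\ln J}{\sqrt J}\Big).\qquad\square$$

**Remark 2:** on the same example, hard assignments cost at most $\ln\ln k+O(1)$ by Li and El Gamal (2018). The classification likelihood and its conditional version thus have prices of different orders, even when the model is correctly specified.

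## 4. Multivariate responses: a cube-root law

We now take a response $Y\in\mathbb R^d$ without covariate. The components are $\mathcal N(\mu_i,\sigma^2I_d)$, and the common dispersion $\sigma^2$ is a free parameter. The true density need not be a mixture.

**Assumption 1.** *$\mathbb E|Y|^2<\infty$ and $\mathbb E|\ln f^0(Y)|<\infty$.*

Let $\kappa_d$ be the supremum of $\Delta^*(f^0)$ over all densities satisfying Assumption 1.

### 4.1. Upper bound

The construction uses random centres, as in Zador (1982). We take them sparser than quantization alone would require, which worsens the fit and reduces the entropy.

**Theorem 3.** *The constant $\kappa_d$ is finite for every $d$, and*
$$\kappa_d\le\tfrac32(d/2)^{1/3}+\tfrac12\ln d+O(1).$$

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^d$. Let $v_1,v_2,\dots$ be a Poisson process of constant intensity $\lambda$, ordered by increasing norm. Define
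$$c_\lambda=-\mathbb E\big[\ell\big((\varphi(v_i)/\lambda)_i\big)\big].$$
We show that $c_\lambda$ is finite and that $\Delta^*(f^0)\le c_\lambda$. Lemma B1 then supplies the intensity.

**Step 1: smoothing the density.** Let $g_\delta$ be the density proportional to $e^{-|y|/\delta}$. For $\delta,\eta\in(0,1)$, put
$$\rho=(1-\eta)f^0*g_\delta+\eta g_1.$$
This density is bounded, and $\ln\rho$ is $1/\delta$-Lipschitz. As $\delta\to0$, $f^0*g_\delta\to f^0$ almost everywhere. Since $\ln\rho\ge\ln(\eta g_1)$, Fatou's lemma gives
$$\limsup_{\delta\to0}\mathrm{KL}(f^0\|\rho)\le-\ln(1-\eta).$$
We may therefore fix $\rho$ with $\mathrm{KL}(f^0\|\rho)$ as small as we wish.

**Step 2: an infinite mixture.** Take means $\sigma v_i$ and unnormalized weights $w_i=\sigma^d\rho(\sigma v_i)/\lambda$, so that $\mathbb E[\sum_iw_i]=1$. Then
$$a_i(y)=\rho(\sigma v_i)\varphi(v_i-y/\sigma)/\lambda.$$
By translation invariance, the family $(a_i(y)/\rho(y))_i$ has, up to order, the law of $(e^{\theta_i}\varphi(v_i)/\lambda)_i$, where
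$$\theta_i=\ln\rho(y+\sigma v_i)-\ln\rho(y),\qquad|\theta_i|\le\sigma|v_i|/\delta.$$
For $\sigma\le\delta$, (1) shows that $\ell$ of the latter family is bounded above by a constant, and below by
$$2\ln\frac{e^{-|v_1|}\varphi(v_1)}\lambda-2\ln\sum_i\Big(\frac{e^{|v_i|}\varphi(v_i)}\lambda\Big)^{1/2}.$$
This bound does not depend on $y$ or $\sigma$. It is integrable, because $|v_1|^2$ and the sum have finite means. So $c_\lambda$ is finite, and dominated convergence gives
$$\lim_{\sigma\to0}\mathbb E[\ell(a(Y))]=\mathbb E[\ln\rho(Y)]-c_\lambda,$$
where $Y$ is independent of the process.

**Step 3: truncation.** Fix a small $\sigma$ and keep the first $m$ components. By (1),
$$\ell(a_1(Y),\dots,a_m(Y))\ge2\ln a_1(Y)-2\ln\sum_{i\ge1}\sqrt{a_i(Y)}.$$
The right-hand side is integrable, since $\mathbb E|Y|^2<\infty$, $\rho$ is bounded and $\ln\rho$ is Lipschitz. By Fatou's lemma, the lower limit as $m\to\infty$ of the mean of the left-hand side is at least $\mathbb E[\ell(a(Y))]$.

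Normalizing the weights subtracts $\ln\sum_{i\le m}w_i$, whose mean is nonpositive by Jensen's inequality. Hence, for any $\eta'>0$, some realization is a finite mixture with $\Delta(\psi)\le\mathrm{KL}(f^0\|\rho)+c_\lambda+\eta'$. □

### 4.2. Lower bound

One could expect a well-designed lattice, or unequal weights, to do better than random centres. The next inequality shows that they do not, to first order.

**Theorem 4.** *Let $f^0$ be the uniform density on $\mathcal C=[0,1]^d$. For large $d$, every mixture with $\Delta(\psi)\le2d^{1/3}$ satisfies*
$$K(\psi)\ \ge\ \frac d{4\,(H(\psi)+2)^2}-O(d^{2/9}).$$

The proof perturbs $Y$ without changing its law. This idea comes from the stochastic stability of spin glasses (Aizenman and Contucci (1998), Ruzmaikina and Aizenman (2005)). We combine it with the log-concavity of the posterior probabilities.

*Proof.* Write $K=K(\psi)$ and $H=H(\psi)$. Draw a label $I$ with probabilities $\tau_i(Y)$, and let $p_i=\mathbb P(I=i)$. Given $I=i$, the density of $Y$ is
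$$q_i=e^{-S_i}\mathbf 1_{\mathcal C}/p_i,\qquad S_i=-\ln\tau_i\ge0.$$
Because the dispersion is common, $S_i$ is the logarithm of a sum of exponentials of affine functions. It is therefore convex. Set
$$H_i=\mathbb E[S_i(Y)\mid I=i],\qquad D_i=\frac{\mathbb E[|Y-\mu_i|^2\mid I=i]}{d\sigma^2},\qquad D=\mathbb E[D_I].$$
Then $H=\mathbb E[H_I]$. Since the normal law maximizes entropy for a given second moment,
$$H_i+\ln p_i=h(q_i)\le\tfrac d2\ln(2\pi e\sigma^2D_i). \tag{5}$$

**Step 1: consequences of a good fit.** The divergence between the joint densities $f^0\tau_i$ and $\pi_if_i$ equals $K$. By the chain rule, $K\ge\sum_ip_i\mathrm{KL}(q_i\|f_i)$.

By (5), $\mathrm{KL}(q_i\|f_i)\ge\frac d2(D_i-1-\ln D_i)$. Convexity gives $K\ge\frac d2(D-1-\ln D)$. As $K\le2d^{1/3}$,
$$|D-1|=O(d^{-1/3}),\qquad K\ge\tfrac d4(D-1)^2-O(1). \tag{6}$$

Let $\bar\mu_i$ be the projection of $\mu_i$ onto $\mathcal C$. The cube lies in a half-space at distance $|\mu_i-\bar\mu_i|$ from $\mu_i$, so
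$$\mathrm{KL}(q_i\|f_i)\ge-\ln\int_{\mathcal C}f_i\ge\frac{|\mu_i-\bar\mu_i|^2}{2\sigma^2}.$$
Together with Lemma B2, this gives
$$\mathbb E|\mu_I-\bar\mu_I|^2\le2\sigma^2K,\qquad\sigma=O(d^{-2/3}). \tag{7}$$

**Step 2: a perturbation that preserves the law of $Y$.** Let $t=d^{-4/9}$, and let $\xi$ be standard normal and independent of $(Y,I)$. Put
$$\tilde Y=Y+\sigma\sqrt t\,\xi,\qquad Y'=F(\tilde Y),$$
where $F$ folds $\mathbb R^d$ onto $\mathcal C$ as in Lemma B3. Let $q_i'$ be the density of $Y'$ given $I=i$, and let $H_i'=\mathbb E[S_i(Y')\mid I=i]$.

Up to a constant depending on $i$, we have $S_i(y)=\ln f(y;\psi)+|y-\mu_i|^2/(2\sigma^2)$. Since $Y'$ and $Y$ have the same law, the terms in $\ln f$ cancel:
$$\mathbb E[H_I'-H_I]=\frac{dt}2+\frac{\mathbb E[|Y'-\mu_I|^2-|\tilde Y-\mu_I|^2]}{2\sigma^2}.$$
The map $F$ is 1-Lipschitz and fixes $\bar\mu_I$. Expanding both squares around $\bar\mu_I$ gives
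$$|Y'-\mu_I|^2-|\tilde Y-\mu_I|^2\le2|Y'-\tilde Y|\,|\mu_I-\bar\mu_I|.$$
By the Cauchy–Schwarz inequality, Lemma B3 and (7),
$$\mathbb E[H_I'-H_I]\le\frac{dt}2+O\big(\sqrt{d\sigma t^{3/2}K}\big)=\frac{dt}2+O(1). \tag{8}$$

**Step 3: each class spreads.** Proposition A3 and (5) yield
$$h(\tilde Y\mid I=i)-h(q_i)\ \ge\ \frac d2\ln\Big(1+\frac t{D_i}\Big)\ \ge\ \frac{dt}{2(D_i+t)}=:g_i.$$
By Lemma B3 and (7), the entropy lost in folding, $\eta_i=h(\tilde Y\mid I=i)-h(q_i')$, satisfies
$$\eta_i\ge0,\qquad\mathbb E[\eta_I]=O(d\sigma\sqrt t)=O(d^{1/9}).$$
Using the equality in (5),
$$0\le\mathrm{KL}(q_i'\|q_i)=H_i'-H_i-\big(h(q_i')-h(q_i)\big)\le H_i'-H_i-g_i+\eta_i. \tag{9}$$
In particular $H_i'\ge g_i-\eta_i$.

**Step 4: log-concavity.** The variational inequality $\mathbb E_{q'}[U]\le\mathrm{KL}(q'\|q)+\ln\mathbb E_q[e^U]$ and Lemma B4 give
$$\frac{g_i-\eta_i}{H_i+2}\le\frac{H_i'}{H_i+2}\le\mathrm{KL}(q_i'\|q_i)+\ln(H_i+2).$$
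Inserting (9), we get
$$g_i\Big(1+\frac1{H_i+2}\Big)\le H_i'-H_i+2\eta_i+\ln(H_i+2).$$
Average over $I$. By (8), the right-hand side becomes at most $dt/2+O(d^{1/9})$. On the left, apply Jensen's inequality to the convex functions $1/x$ and $1/(xy)$, for $x,y>0$. After division by $dt/2=d^{5/9}/2$,
$$\frac1{D+t}\Big(1+\frac1{H+2}\Big)\le1+O(d^{-4/9}).$$
Thus $1/(H+2)\le D-1+O(d^{-4/9})$. Squaring and using (6),
$$\frac d{4(H+2)^2}\le\frac d4(D-1)^2+O(d^{2/9})\le K+O(d^{2/9}).\qquad\square$$

**Corollary 2.** *As $d\to\infty$,*
$$\kappa_d=\tfrac32(d/2)^{1/3}+O(d^{2/9}).$$
*The same estimate holds if the supremum is restricted to finite mixtures of the model. For the uniform density on the cube, any mixtures $\psi_d$ with $\Delta(\psi_d)\sim\Delta^*(f^0)$ satisfy*
$$K(\psi_d)\sim\tfrac12(d/2)^{1/3},\qquad H(\psi_d)\sim(d/2)^{1/3}.$$

*Proof.* Take the cube. By Theorem 3, near-minimizers satisfy the hypothesis of Theorem 4. Writing $H+2=x(d/2)^{1/3}$, that theorem gives
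$$\Delta(\psi)\ge\Big(x+\frac1{2x^2}\Big)(d/2)^{1/3}-O(d^{2/9}).$$
The bracket has its unique minimum $3/2$ at $x=1$. With Theorem 3, this proves the first and last claims.

For the second claim, let $u=\mathbf 1_{\mathcal C}$. Smooth the uniform law on a slightly larger cube by a narrow normal kernel, and discretize the mixing law. This gives a finite mixture $f^0\ge(1-1/d)u$. Write $f^0=(1-1/d)u+r/d$, where $r$ is a density. Indexing $\Delta$ by the true density, superadditivity of $x\ln x$ gives
$$\Delta_{f^0}(\psi)\ge(1-1/d)\Delta_u(\psi)+\Delta_r(\psi)/d-\ln2.$$
Since $\Delta_r\ge0$, the claim follows. □

### 4.3. Consequence for the $ICL^*$ criterion

ICL-type criteria are valued because they accept an imperfect fit rather than split a class. The constant $\kappa_d$ limits this tolerance. Recall that $ICL^*$ maximizes the sample value of $\ln L_{cc}$ minus a penalty of order $\ln n$.

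**Corollary 3.** *Let $f^0$ satisfy Assumption 1. Suppose that the infimum of $\Delta$ over mixtures of order at most $k$ exceeds $\kappa_d$. Then there is a finite mixture $\psi^\circ$ with the following property: for any finite collection of compact models containing $\psi^\circ$, almost surely $ICL^*$ selects more than $k$ classes for all large $n$.*

*The hypothesis holds for large $d$, with $k=\lfloor e^{cd}\rfloor$ and some $c=c(r)>0$, when $f^0=r^{\otimes d}$ and $r$ is any fixed non-normal density on $\mathbb R$ satisfying Assumption 1.*

*Proof.* Choose $\psi^\circ$ with $\Delta(\psi^\circ)$ below the infimum. On a compact model, $\ln L_{cc}$ is continuous in the parameter and bounded by a multiple of $1+|y|^2$. The uniform law of large numbers gives the first claim.

For the second, let $\delta=d^{-1}\mathbb E[\min_i|Y-\mu_i|^2]$. By the right inequality in (1) and optimization in $\sigma$,
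$$\Delta(\psi)\ge d\big(\tfrac12\ln(2\pi e\delta)-h(r)\big).$$
With at most $e^{cd}$ centres, the converse to the rate–distortion theorem (Cover and Thomas (2006), Chapter 10) bounds $\delta$ below by the distortion–rate function of $r$ at rate $c$. This function tends to the variance of $r$ as $c\to0$, by truncation and Pinsker's inequality. Since $r$ is not normal, for small $c$ the bracket exceeds a positive constant. Finally, $\kappa_d=o(d)$. □

## Conclusion

Fit and confidence cannot always be reconciled at bounded cost, even with a free number of classes and a correct model. The worst price grows as $\sqrt{\ln k}$ with the true order, and as $\frac32(d/2)^{1/3}$ with the dimension of a normal response. Both are much larger than the known costs of hard assignments. These are growth rates: Theorem 1, for instance, improves on $\ln k$ only beyond a few hundred components.

Two points are not settled here. The best constant in front of $\sqrt{\ln k}$ lies between $\sqrt2$ and $2$. Also, Theorem 3 remains valid when each component has its own dispersion, but the proof of Theorem 4 needs a common one.

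## Appendix A. Quoted results

**Proposition A1** (Pitman and Yor (1997)). *Let $0<\alpha<1$, and divide the jumps of an $\alpha$-stable subordinator on $[0,1]$ by their sum. A size-biased pick $W$ from this probability vector has the $\mathrm{Beta}(1-\alpha,\alpha)$ law.*

The mean entropy of the vector is therefore $\mathbb E[-\ln W]=\Psi(1)-\Psi(1-\alpha)$, where $\Psi$ is the digamma function. This is at most $\Psi(2-\alpha)-\Psi(1-\alpha)=1/(1-\alpha)$.

**Proposition A2** (Barlow, Marshall, and Proschan (1963)). *If $U\ge0$ has a log-concave density, then $\mathbb E[U^m]\le m!\,(\mathbb E U)^m$ for every integer $m\ge1$.*

**Proposition A3** (entropy power inequality; Cover and Thomas (2006), Chapter 17). *Let $V$ be a random vector in $\mathbb R^d$ with finite entropy and second moment, and let $\xi$ be an independent standard normal vector. Then*
$$e^{2h(V+s\xi)/d}\ge e^{2h(V)/d}+2\pi es^2.$$

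## Appendix B. Technical lemmas

**Lemma B1.** *For large $d$, there is an intensity $\lambda$ such that $c_\lambda\le\frac32(d/2)^{1/3}+\frac12\ln d+O(1)$.*

*Proof.* Let $\varepsilon=(2/d)^{1/3}$, $D=1+\varepsilon$ and $\lambda=\Gamma(d/2+1)(\pi dD)^{-d/2}$. The points $\gamma_i=(|v_i|^2/(dD))^{d/2}$ form a unit Poisson process on $(0,\infty)$. We have
$$-\ln\frac{\varphi(v_i)}\lambda=b+s(\gamma_i),\qquad s(\gamma)=\frac{dD}2(\gamma^{2/d}-1),$$
where, by Stirling's formula,
$$b=\tfrac d2(D-1-\ln D)+\tfrac12\ln d+O(1)\le\tfrac14d\varepsilon^2+\tfrac12\ln d+O(1).$$

Thus $c_\lambda-b$ is the mean of $\sum_is(\gamma_i)e^{-s(\gamma_i)}/\sum_ie^{-s(\gamma_i)}$. Deleting the points with $\gamma_i\le1$, for which $s(\gamma_i)\le0$, can only increase this ratio. Put
$$T=\sum_{\gamma_i>1}e^{-s(\gamma_i)},\qquad m_j=\int_1^\infty s(\gamma)^je^{-s(\gamma)}\,d\gamma.$$
Mecke's formula (Last and Penrose (2017), Theorem 4.1) gives
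$$c_\lambda-b\le\int_1^\infty s(\gamma)e^{-s(\gamma)}\,\mathbb E\Big[\frac1{T+e^{-s(\gamma)}}\Big]d\gamma\le m_1\,\mathbb E[1/T].$$

The inverse function is $\gamma(s)=(1+2s/(dD))^{d/2}$. From $x-x^2/2\le\ln(1+x)\le x$, we get, for $s\ge0$,
$$\frac{e^{s/D}}D\Big(1-\frac{s^2+2s}d\Big)\le\gamma'(s)\le\frac{e^{s/D}}D.$$
Hence $m_1\le D/\varepsilon^2$. Since $d\varepsilon^3=2$, also $m_0\ge1/\varepsilon-O(1)$.

Next, $\mathbb E[1/T]=\int_0^\infty e^{-\Phi(u)}du$, where
$$\Phi(u)=\int_1^\infty\big(1-\exp(-ue^{-s(\gamma)})\big)d\gamma\ge m_0(1-e^{-u})$$
by concavity. We split the integral at $u=1$.

- For $u\le1$, substitute $x=1-e^{-u}$, so that $du\le(1+3x)dx$. The contribution is at most $1/m_0+3/m_0^2$.
- For $u\ge1$, we have $\Phi(u)\ge m_0/2$. Since $\gamma(s)\ge(1+s/4)^2$ for $d\ge4$, we also have $\Phi(u)\ge\frac12(\gamma(\ln u)-1)\ge(\ln u)^2/32$. The contribution is $O(e^{-m_0/4})$.

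So $\mathbb E[1/T]\le\varepsilon+O(\varepsilon^2)$, and
$$c_\lambda\le\tfrac14d\varepsilon^2+1/\varepsilon+\tfrac12\ln d+O(1).$$
The first two terms add up to $\frac32(d/2)^{1/3}$. □

**Lemma B2.** *If $f^0$ is uniform on $\mathcal C$, then $K(\psi)\ge c\,d\min(\sigma,1/2)$ for an absolute constant $c>0$.*

*Proof.* Let $s=\min(\sigma,1/2)$, let $\xi$ be a standard normal scalar, and put $c_0=\mathbb P(\xi\ge3)$. Define
$$G=\mathbf 1_{[0,1]}+c_0\mathbf 1_{[0,s]}-\tfrac{c_0}2\mathbf 1_{(s,2s]}.$$
We claim that $\mathbb E[G(m+s\xi)]\le1$ for every real $m$. If $m\le3s$, the negative half-line has mass at least $c_0$, which compensates for the second term. If $m>3s$, the interval $(s,2s]$ has at least $e^{3/2}>2$ times the mass of $[0,s]$, so the third term compensates for it.

Every $\mathcal N(m,\sigma^2)$ is a mixture of normal laws with variance $s^2$. Hence $\int f(y;\psi)\prod_jG(y_j)\,dy\le1$. Jensen's inequality on $\mathcal C$ gives
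$$K(\psi)\ge d\int_0^1\ln G=ds\ln\big((1+c_0)(1-c_0/2)\big),$$
and the last logarithm is positive. □

**Lemma B3.** *Let $F$ replace each coordinate by its distance to the nearest even integer. Let $Y$ be uniform on $\mathcal C$, let $I$ be a label with finitely many values, and let $\xi$ be standard normal and independent of $(Y,I)$. Put $\tilde Y=Y+s\xi$ and $Y'=F(\tilde Y)$. Then:*

*(i) $Y'$ is uniform on $\mathcal C$;*

*(ii) $\mathbb E|Y'-\tilde Y|^2=O(ds^3)$;*

*(iii) $\eta_i=h(\tilde Y\mid I=i)-h(Y'\mid I=i)$ is nonnegative, and $\mathbb E[\eta_I]=O(ds)$.*

*Proof.* Claim (i) is the invariance of the uniform law under reflected Brownian motion.

For (ii), condition on $\xi$. The coordinate $\tilde Y_j$ leaves $[0,1]$ with probability at most $s|\xi_j|$. Folding then moves it by at most $2s|\xi_j|$, and otherwise does not move it.

For (iii), let $B$ be the unit cell of the integer lattice containing $\tilde Y$, and let $\mathsf H$ denote Shannon entropy. Since $F$ is an isometry on each cell, $\eta_i=\mathsf H(B\mid Y',I=i)\ge0$. Moreover,
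$$\mathbb E[\eta_I]\le\mathsf H(B\mid Y')=h(\tilde Y)-h(Y')=d\,h(\tilde Y_1).$$
The density $u\le1$ of $\tilde Y_1$ satisfies $\min(u,1-u)\le e^{-z^2/(2s^2)}$, where $z$ is the distance to $\{0,1\}$. As $-u\ln u\le\sqrt u\,(1-u)\le\sqrt{\min(u,1-u)}$, we get $h(\tilde Y_1)=O(s)$. □

**Lemma B4.** *Let $S\ge0$ be continuous and convex on $\mathcal C$. Let $q$ be the density proportional to $e^{-S}\mathbf 1_{\mathcal C}$, and let $m=\mathbb E_q[S]$. Then $\mathbb E_q[e^{S/(m+2)}]\le m+2$.*

*Proof.* Let $U=S(V)+\mathcal E$, where $V\sim q$ and $\mathcal E$ is an independent standard exponential variable. The density of $U$ is proportional to
$$e^{-u}\,\mathrm{vol}\{y\in\mathcal C:S(y)\le u\}.$$
It is log-concave, by the convexity of $S$ and the Brunn–Minkowski inequality. Since $\mathbb E[U]=m+1$, Proposition A2 gives
$$\mathbb E_q[e^{S/(m+2)}]\le\mathbb E[e^{U/(m+2)}]\le\sum_{j\ge0}\Big(\frac{m+1}{m+2}\Big)^j=m+2.\qquad\square$$
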